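# Local Optimality in Cardinality-Constrained Sample and Feature Selection: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint sample and feature selection trains a classifier by alternating between a binary vector, which selects the samples, and continuous weights, which select the features. Adeli, Li, Kwon, Zhang, and Pohl showed that the accumulation points of this scheme are local minima. Their theorem assumes that each weight update is locally optimal, that the weights eventually depend only on the selected samples, that the losses are continuous, that the search space is closed, and that each sample update is optimal. We prove the theorem in a few lines from the first two assumptions alone, with no auxiliary result. The proof avoids an ordering argument of the original that fails when losses are tied. For logistic regression with a cardinality constraint, a positive ridge penalty, and at least one selected sample, the first assumption suffices.

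**Index Terms**—Block coordinate descent, cardinality constraints, sample selection, local minimum, logistic regression.

## 1 Introduction

Training data often contain outliers, uninformative features, and classes of unequal size. The Sample-Feature Selection (SFS) method of Adeli et al. [1] addresses all three by fitting a sparse logistic model to a prescribed number of samples from each class. The resulting non-convex problem is solved by block coordinate descent (BCD), which updates the selected samples and the weights in turn.

The main theorem of [1], Theorem 2.3 there, passes from local optimality of the weight updates to local optimality in all variables, under assumptions recalled in Section 2.2. Its proof has two parts. The first extracts a convergent subsequence, checks that its limit is feasible, and shows that the subsequence is eventually constant. The second compares the limit with other sample selections. For that purpose, it combines a lemma that solves the selection problem by sorting with the claim that the order of the sample losses survives small changes of the weights.

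We show that no comparison between selections is needed. Every iterate is already a local minimum, and there are only finitely many distinct iterates.

### 1.1 Related Works

The closest work is [1], which contains the only proof of the theorem known to us. Three other lines of research bear on our argument.

**Trimmed Estimation.** Alternating between fitting a model and retaining the samples of smallest loss is the concentration step of least trimmed squares [2]. It has been extended to sparse linear regression [3] and sparse logistic regression [4]. The usual termination argument combines descent with the finiteness of the family of subsets. We use the same finiteness. A recent variant with continuous sample weights is analyzed in terms of directional stationarity in [5].

**Local Minima in Mixed-Integer Problems.** It is well known that a small Euclidean ball contains only one integer configuration. De Marchi [6] and Nikitina et al. [7] point out that this makes Euclidean local optimality a weak property, and they work with stronger notions. Our proof applies this standard observation to SFS.

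**Ties in Alternating Minimization.** Li et al. [8] show that ties can stop K-means at a point that is not locally optimal for the continuous relaxation. They also give a sufficient condition for local optimality based on uniqueness of the optimal assignment. Example 3.1 and Proposition 2.3 below are analogues for SFS.

### 1.2 Summary and Contributions

This note makes two contributions.

1. We give a direct proof of [1, Theorem 2.3], with the same conclusion and three fewer assumptions (Theorem 2.1). From [1] we keep the idea that an accumulation point is itself an iterate. The subsequence, the feasibility check, the sorting lemma, and the perturbation argument all disappear.
2. We examine the reach of the theorem. Its assumption that the selection eventually determines the weights cannot be dropped in general (Example 3.2). It can be dropped for the hybrid logistic model with a positive ridge penalty and a nonempty selection (Corollary 2.2). Local optimality against all selections can fail (Example 3.1), but it holds if descent and uniqueness of the optimal selection are added to the assumptions of [1] (Proposition 2.3).

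The proof of Theorem 2.1 uses none of the results in the second item.

## 2 Sample and Feature Selection (SFS)

Section 2.1 recalls the minimization problem and Section 2.2 the iteration. Section 2.3 contains the proofs.

### 2.1 Modelling the Selection of Samples and Features

Consider $n$ samples $\mathbf x_i\in\mathbb R^p$ with labels $y_i\in\{-1,+1\}$. A *selection* is a binary vector $\boldsymbol\alpha$ that marks $k_-$ negative and $k_+$ positive samples. The selections form the finite set

$$
\mathcal A:=\Big\{\boldsymbol\alpha\in\{0,1\}^n:\ \sum_{i:\,y_i=-1}\alpha_i=k_-,\ \sum_{i:\,y_i=+1}\alpha_i=k_+\Big\}.
$$

The feature weights $\boldsymbol\beta$ range over a set $S\subseteq\mathbb R^p$. Together with the bias $\beta_0$, they form the vector $\boldsymbol\theta=(\boldsymbol\beta,\beta_0)\in\Theta:=S\times\mathbb R$. Given real-valued losses $f_1,\dots,f_n$, a regularizer $R$, and a parameter $\lambda\ge0$, the problem is

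$$
\min_{(\boldsymbol\alpha,\boldsymbol\theta)\in\mathcal A\times\Theta} f(\boldsymbol\alpha,\boldsymbol\theta),
\qquad
f(\boldsymbol\alpha,\boldsymbol\theta):=\sum_{i=1}^n\alpha_i f_i(\boldsymbol\theta)+\lambda R(\boldsymbol\beta).
\tag{1}
$$

This is Eq. (21) of [1]. As in the proof given there, a feasible point $\hat{\mathbf z}=(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ is a *local minimum* if $f(\mathbf z)\ge f(\hat{\mathbf z})$ for every feasible $\mathbf z=(\boldsymbol\alpha,\boldsymbol\theta)$ sufficiently close to $\hat{\mathbf z}$. Distances are Euclidean, and $\|\cdot\|_0$ counts nonzero entries.

In logistic regression, the losses are

$$
f_i(\boldsymbol\theta)=\sigma\big(y_i(\boldsymbol\beta^\top\mathbf x_i+\beta_0)\big),\qquad \sigma(u):=\log(1+e^{-u}).
$$

Two logistic instances are studied in [1]. The *hybrid model* has $R(\boldsymbol\beta)=\frac12\|\boldsymbol\beta\|_2^2$ and $S=\{\boldsymbol\beta:\|\boldsymbol\beta\|_0\le\tau\}$. The *partial model* has $S=\mathbb R^p$, and its regularizer sums the $p-r$ smallest of the numbers $|\beta_1|,\dots,|\beta_p|$.

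### 2.2 Block Coordinate Descent (BCD)

Starting from $\boldsymbol\theta^{(0)}$, BCD generates points $\mathbf z^{(t)}=(\boldsymbol\alpha^{(t)},\boldsymbol\theta^{(t)})\in\mathcal A\times\Theta$ for $t\ge1$. Theorem 2.3 of [1] states that every accumulation point of this sequence is a local minimum of Eq. (1), provided that $S$ is closed and the following conditions hold.

- **(U1)** For every $t\ge1$, $\boldsymbol\alpha^{(t)}$ minimizes $f(\cdot,\boldsymbol\theta^{(t-1)})$ over $\mathcal A$.
- **(U2)** For every $t\ge1$, $\boldsymbol\theta^{(t)}$ is a local minimum of $f(\boldsymbol\alpha^{(t)},\cdot)$ on $\Theta$.
- **(a)** The losses $f_1,\dots,f_n$ are continuous.
- **(b)** There is a $T$ such that, for $i,j\ge T$, $\boldsymbol\alpha^{(i)}=\boldsymbol\alpha^{(j)}$ implies $\boldsymbol\theta^{(i)}=\boldsymbol\theta^{(j)}$.

Condition (U2) is an explicit hypothesis of that theorem. Whether particular inner solvers satisfy it is the subject of separate results in [1], which we neither use nor reprove.

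### 2.3 Convergence Properties

We first prove the main theorem. We then remove Assumption (b) for the hybrid model with a positive ridge penalty, and finally consider a stronger notion of local optimality.

**Theorem 2.1.** *Let $S$, $R$, and $f_1,\dots,f_n$ be arbitrary. If a sequence $\{\mathbf z^{(t)}\}_{t\ge1}$ in $\mathcal A\times\Theta$ satisfies (U2) and (b), then each of its accumulation points is a local minimum of Eq. (1).*

*Proof.* By (b), for $t\ge T$ the point $\mathbf z^{(t)}$ is determined by $\boldsymbol\alpha^{(t)}$, which lies in the finite set $\mathcal A$. The sequence therefore takes finitely many values, so any accumulation point equals $\mathbf z^{(t)}$ for some $t\ge1$.

By (U2), there is an $\epsilon\in(0,1)$ such that $\boldsymbol\theta^{(t)}$ minimizes $f(\boldsymbol\alpha^{(t)},\cdot)$ among the points of $\Theta$ within distance $\epsilon$ of it. Let $(\boldsymbol\alpha,\boldsymbol\theta)$ be feasible and within distance $\epsilon$ of $\mathbf z^{(t)}$. Distinct binary vectors are at least $1$ apart, so $\boldsymbol\alpha=\boldsymbol\alpha^{(t)}$. Hence

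$$
f(\boldsymbol\alpha,\boldsymbol\theta)=f(\boldsymbol\alpha^{(t)},\boldsymbol\theta)\ge f(\boldsymbol\alpha^{(t)},\boldsymbol\theta^{(t)}).\qquad\blacksquare
$$

This proves [1, Theorem 2.3] in full, including its hybrid and partial instances. Condition (U1), Assumption (a), and the closedness of $S$ were not used.

Assumption (b) served only to make the set of iterates finite. In the hybrid model, finiteness follows instead from counting supports, a familiar device in sparse optimization [9], [10].

**Corollary 2.2.** *Consider the hybrid model with $\lambda>0$ and $k_-+k_+\ge1$. Any sequence in $\mathcal A\times\Theta$ that satisfies (U2) takes finitely many values, and each of its accumulation points is a local minimum of Eq. (1).*

*Proof.* Fix $\boldsymbol\alpha\in\mathcal A$. The second derivative of $f(\boldsymbol\alpha,\cdot)$ in a direction $(\mathbf d,d_0)\neq\mathbf 0$ is

$$
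\sum_{i=1}^n\alpha_i\,\sigma''\big(y_i(\boldsymbol\beta^\top\mathbf x_i+\beta_0)\big)\,(\mathbf d^\top\mathbf x_i+d_0)^2+\lambda\|\mathbf d\|_2^2 .
$$

All terms are nonnegative, since $\sigma''>0$. If $\mathbf d\ne\mathbf 0$, the last term is positive. Otherwise $d_0\ne0$, and the sum is positive because some $\alpha_i=1$. Thus $f(\boldsymbol\alpha,\cdot)$ is strictly convex.

Now take a local minimum of $f(\boldsymbol\alpha,\cdot)$ on $\Theta$, and let $J\subseteq\{1,\dots,p\}$ be the support of its feature weights. The subspace $\{(\boldsymbol\beta,\beta_0):\operatorname{supp}\boldsymbol\beta\subseteq J\}$ lies in $\Theta$, so the point is a local minimum on that subspace. By strict convexity, it is the only one. Each iterate is therefore determined by a pair $(\boldsymbol\alpha,J)$, and there are finitely many such pairs. Every accumulation point is then an iterate, and the second paragraph of the proof of Theorem 2.1 applies. $\blacksquare$

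One may ask for more than [1, Theorem 2.3] states by letting all selections compete, in the spirit of [6], [7]. Call a feasible point $(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ a *uniform local minimum* if

$$
f(\boldsymbol\alpha,\boldsymbol\theta)\ge f(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})
\quad\text{for all }\boldsymbol\alpha\in\mathcal A\text{ and all }\boldsymbol\theta\in\Theta\text{ sufficiently close to }\hat{\boldsymbol\theta}.
$$

The assumptions of [1] do not imply this property (Example 3.1). Two further conditions suffice.

**Proposition 2.3.** *Assume (U1), (U2), (a), (b), and the descent condition*

$$
f(\boldsymbol\alpha^{(t+1)},\boldsymbol\theta^{(t+1)})\le f(\boldsymbol\alpha^{(t+1)},\boldsymbol\theta^{(t)})\qquad(t\ge1).
\tag{2}
$$

*Let $(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ be an accumulation point such that $f(\cdot,\hat{\boldsymbol\theta})$ has exactly one minimizer on $\mathcal A$. Then $(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ is a uniform local minimum.*

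*Proof.* By Eq. (2) and (U1),

$$
f(\mathbf z^{(t+1)})\le\min_{\boldsymbol\alpha\in\mathcal A}f(\boldsymbol\alpha,\boldsymbol\theta^{(t)})\le f(\mathbf z^{(t)}).
$$

By (b), the iterates take finitely many values. Hence both inequalities are equalities for all large $t$, and $\mathbf z^{(t)}=(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ for infinitely many $t$. It follows that the unique minimizer of $f(\cdot,\hat{\boldsymbol\theta})$ is $\hat{\boldsymbol\alpha}$.

For each of the finitely many selections $\boldsymbol\alpha\ne\hat{\boldsymbol\alpha}$, the difference

$$
f(\boldsymbol\alpha,\boldsymbol\theta)-f(\hat{\boldsymbol\alpha},\boldsymbol\theta)=\sum_{i=1}^n(\alpha_i-\hat\alpha_i)f_i(\boldsymbol\theta)
$$

is thus positive at $\hat{\boldsymbol\theta}$, and by (a) it stays positive nearby. Together with (U2), this gives $f(\boldsymbol\alpha,\boldsymbol\theta)\ge f(\hat{\boldsymbol\alpha},\boldsymbol\theta)\ge f(\hat{\boldsymbol\alpha},\hat{\boldsymbol\theta})$ for all $\boldsymbol\alpha\in\mathcal A$ and all $\boldsymbol\theta\in\Theta$ near $\hat{\boldsymbol\theta}$. $\blacksquare$

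## 3 Examples

Two small datasets mark the limits of Theorem 2.1. Both use the hybrid model with $k_-=k_+=1$, and both rely on

$$
\sigma(u)+\sigma(-u)=\log(2+e^u+e^{-u})\ge2\log2,
\tag{3}
$$

where equality holds only at $u=0$.

### 3.1 Tied Losses

**Example 3.1.** Let $p=\tau=1$ and $\lambda>0$, and let the samples $(x_i,y_i)$ be $(0,-1)$, $(0,+1)$, and $(1,+1)$. The two selections are $\boldsymbol\alpha'=(1,1,0)$ and $\boldsymbol\alpha''=(1,0,1)$, with costs

$$
\begin{aligned}
f(\boldsymbol\alpha',\boldsymbol\theta)&=\sigma(-\beta_0)+\sigma(\beta_0)+\tfrac\lambda2\beta^2,\\
f(\boldsymbol\alpha'',\boldsymbol\theta)&=\sigma(-\beta_0)+\sigma(\beta+\beta_0)+\tfrac\lambda2\beta^2 .
\end{aligned}
$$

Run BCD from $(\beta,\beta_0)=(-1,0)$, minimizing exactly in both blocks and breaking ties in favor of the smaller sample index. The first update selects $\boldsymbol\alpha'$, and Eq. (3) gives $\boldsymbol\theta^{(1)}=\mathbf 0$. All three losses equal $\log2$ at this point, so the sequence stays at $(\boldsymbol\alpha',\mathbf 0)$. Every assumption of [1, Theorem 2.3] holds, and so does Eq. (2).

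However, the function $s\mapsto f(\boldsymbol\alpha'',(s,0))$ has value $2\log2$ and derivative $-\frac12$ at $s=0$. For all small $s>0$, therefore,

$$
f(\boldsymbol\alpha'',(s,0))<f(\boldsymbol\alpha',\mathbf 0)<f(\boldsymbol\alpha',(s,0)).
$$

Thus the limit is not a uniform local minimum. Moreover, its selection is not optimal at all nearby weights, contrary to an intermediate claim in the proof of [1, Theorem 2.3]. The statement of that theorem is unaffected, as Theorem 2.1 shows.

### 3.2 The Role of Assumption (b)

**Example 3.2.** Let $p=2$, $\tau=1$, and $\lambda=0$. Take $\mathbf x_1=(0,1)$ with $y_1=+1$ and $\mathbf x_2=(0,-1)$ with $y_2=-1$. The only selection is $\boldsymbol\alpha=(1,1)$, so (U1) holds automatically, and

$$
f(\boldsymbol\alpha,\boldsymbol\theta)=\sigma(\beta_2+\beta_0)+\sigma(\beta_2-\beta_0).
$$

Set $\boldsymbol\beta^{(t)}=(1/t,0)$ and $\beta_0^{(t)}=0$. Feasible points near $\boldsymbol\theta^{(t)}$ have $\beta_1\ne0$ and hence $\beta_2=0$, so Eq. (3) yields (U2). Assumption (a) holds and $S$ is closed.

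The limit $(\boldsymbol\alpha,\mathbf 0)$ is nevertheless not a local minimum. For every $s>0$, the feasible weights $\boldsymbol\beta=(0,s)$, $\beta_0=0$ have cost $2\sigma(s)<2\log2$. Hence (b) cannot be deleted from Theorem 2.1, nor $\lambda>0$ from Corollary 2.2.

## 4 Discussion and Conclusion

The main theorem of [1] rests on two facts. Assumption (b) leaves finitely many iterates, and locally optimal weight updates make each of them a local minimum. The proof does not use the form of the cost function, so it applies under (U2) and (b) to any problem with one binary and one continuous block.

The proof also shows that Euclidean local optimality says nothing about the quality of the selected samples, since the rule for selecting them is never used. That rule matters for uniform local optimality, which can fail at a tie and holds under the additional conditions of Proposition 2.3.

## References

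[1] E. Adeli, X. Li, D. Kwon, Y. Zhang, and K. M. Pohl, "Logistic regression confined by cardinality-constrained sample and feature selection," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 42, no. 7, 2020.

[2] P. J. Rousseeuw and K. Van Driessen, "Computing LTS regression for large data sets," *Data Mining and Knowledge Discovery*, vol. 12, pp. 29–45, 2006.

[3] A. Alfons, C. Croux, and S. Gelper, "Sparse least trimmed squares regression for analyzing high-dimensional large data sets," *The Annals of Applied Statistics*, vol. 7, no. 1, pp. 226–248, 2013.

[4] F. S. Kurnaz, I. Hoffmann, and P. Filzmoser, "Robust and sparse estimation methods for high dimensional linear and logistic regression," arXiv:1703.04951, 2017.

[5] H. Nojavan, C. Moon, and M. Ahn, "A nonconvex framework for joint sparse sample weighting and parameter estimation," arXiv:2610.33957, 2026.

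[6] A. De Marchi, "Affordable mixed-integer Lagrangian methods: optimality conditions and convergence analysis," arXiv:2406.12436, 2024.

[7] V. Nikitina, A. De Marchi, and M. Gerdts, "Hybrid optimal control with mixed-integer Lagrangian methods," arXiv:2403.06842, 2024.

[8] M. Li, M. R. Metel, and A. Takeda, "Modified K-means algorithm with local optimality guarantees," in *ICML*, 2025. arXiv:2506.06990.

[9] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," *SIAM Journal on Optimization*, vol. 23, no. 3, pp. 1480–1509, 2013.

[10] M. Nikolova, "Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer," arXiv:1304.5218, 2013.
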